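# WaveHoltz in a Waveguide: Fractional Exponents for the Number of GMRES Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the GMRES accelerated WaveHoltz iteration is analyzed for a square waveguide with constant wave speed, Dirichlet walls and one or two impedance ends. The analysis concerns the continuous iteration, the worst source, and a small relative residual in the energy norm. Up to logarithmic factors, the number of iterations is $\omega^{5/3}$ for all but a vanishing fraction of the frequencies $\omega$, and $\omega^{7/4}$ for all but a vanishing fraction of the cut-off frequencies. Up to such factors it lies between $\omega^{3/2}$ and $\omega^{11/6}$ at every large frequency, although the norm of the inverse of the system reaches $\omega^3$.

## 1. Introduction

A time domain solver for the Helmholtz equation has to wait for transients to disappear. When the domain traps rays the wait can be very long, and Krylov acceleration is used to shorten it. This paper asks how much is gained.

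We study the WaveHoltz iteration of Appelö, Garcia and Runborg [1], where each step is a wave solve over one period followed by a filter. In [1, §4.2.1] the accelerated method is tested on a square with six combinations of closed and open sides, at frequencies up to about 100. The fitted number of iterations is $\omega^{0.9}$ without trapped rays. It is roughly $\omega^{1.55}$ for the closed box, the waveguide and the box with one open side. For the closed box, Weyl's law suggests the asymptotic count $\omega^2$ [1]. For the two partly open geometries no prediction is given. What is their true exponent?

Garcia, Appelö and Runborg [8] proved convergence with impedance conditions in one dimension, and Runborg and Backman [17] treated free space. Rotem, Runborg and Appelö [16] proved convergence for stable semi-discretizations, with a rate set by the eigenvalue closest to the driving frequency. The estimates for accelerated methods by Stolk [18] and by Appelö, Henshaw and Peng [2] also rest on a spectral gap. In the waveguide the relative gap can be as small as $\omega^{-3}$, so such estimates cannot give less than $\omega^3$ iterations uniformly in the frequency. Worst case resolvent and decay estimates for waveguides damped at the boundary are due to Wang [19].

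Two other works are close in spirit. Lafontaine, Spence and Wunsch [11] showed that trapping is much milder at typical frequencies than at the worst ones. Marchand, Galkowski, Spence and Spence [12] bounded GMRES counts for boundary integral equations by counting outlying eigenvalues, under assumptions on the spectrum. We are not aware of matching upper and lower bounds for WaveHoltz in a partly open trapping domain.

We prove such bounds, up to logarithms, for the continuous iteration and the worst source. There turn out to be two exponents, which the following heuristic explains. The mode with transverse index $k$ and longitudinal index $m$ has frequency near $\sqrt{k^2+m^2}$ and decay rate of order $m^2/\omega^2$. About $\omega\gamma^{3/2}$ complex resonances therefore lie within distance $\gamma$ of a typical $\omega$. Suppressing all the others takes $\omega/\gamma$ iterations, and each nearby resonance costs as much again. The best choice, $\gamma=\omega^{-2/3}$, gives $\omega^{5/3}$. At a cut-off frequency $\omega=k$ there are $\sqrt{\omega\gamma}$ additional resonances. The best choice is then $\gamma=\omega^{-1/2}$, which gives $\omega^{7/4}$. The main work is to show that GMRES cannot do better.

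Section 2 sets up the iteration and proves an upper bound for general domains. Section 3 states and proves the result for the waveguide, and Section 4 lists what remains open. The appendices contain a lemma on the filter and the lattice point estimates.

Several ingredients are borrowed. The volume argument in Section 2 is a form of Moret's bound [14]. The minimax step follows Greenbaum and Gurvits [10], and the estimate for the eigenfunctions follows Duffin and Eachus [7]. Beckermann and Kuijlaars [4] relate Krylov convergence to the density of a discrete spectrum. Appendix C uses the rounding argument of Bambah and Chowla [3] and a variance computation of the kind found in Bleher and Lebowitz [5].

## 2. The Accelerated WaveHoltz Iteration

Let $\Omega$ be a bounded Lipschitz domain whose boundary is split into a part $\Gamma_D$ of positive measure and a remainder $\Gamma$. Let $c$ and $1/c$ be positive and bounded. For a complex valued $f\in L^2(\Omega)$ we consider

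$$\nabla\cdot(c^2\nabla u)+\omega^2u=f \ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad c^2\partial_nu+i\omega u=0\ \text{ on }\Gamma. \tag{2.1}$$

We assume that (2.1) is uniquely solvable and write $u=\mathcal Gf$, with $\mathcal G$ regarded as an operator on $L^2(\Omega)$.

The energy space $\mathcal H$ consists of the pairs $V=(v,w)\in H^1\times L^2$ with $v=0$ on $\Gamma_D$. Its norm is given by $\|V\|^2=\|c\nabla v\|^2+\|w\|^2$. The operator $A(v,w)=(w,\nabla\cdot(c^2\nabla v))$, with $c^2\partial_nv+w=0$ on $\Gamma$, has compact resolvent and generates a contraction semigroup. With $R=(i\omega-A)^{-1}$, the solution of (2.1) corresponds to $U=(u,i\omega u)=R(0,-f)$.

The WaveHoltz map of [1] is

$$\Pi V_0=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)V(t)\,dt,\qquad T=\frac{2\pi}\omega,$$

where $V'=AV+(0,-f)e^{i\omega t}$ and $V(0)=V_0$. Since $V(t)=Ue^{i\omega t}+e^{tA}(V_0-U)$, the fixed point equation is

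$$\boxed{(I-\mathcal S)U=b,\qquad b=\Pi0,\qquad \mathcal S=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)e^{tA}\,dt.}\tag{2.2}$$

After $n$ steps from a zero initial guess, GMRES has the residual norm $\min\|p(\mathcal S)b\|$, taken over polynomials with $\deg p\le n$ and $p(1)=1$. Given a tolerance $\varepsilon$, **we let $N(\omega)$ be the least $n$ such that this minimum is at most $\varepsilon\|b\|$ for every $f\in L^2(\Omega)$.**

The constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless we say otherwise.

### 2.1. The Filter in the Complex Plane

We have $\mathcal S=B(A/\omega)$, where

$$B(z)=\frac1\pi\int_0^{2\pi}\Big(\cos s-\frac14\Big)e^{zs}\,ds=\frac{(3z^2-1)(e^{2\pi z}-1)}{4\pi z(z^2+1)}.$$

The following properties are essentially in [8, 16]. Appendix A has a short proof.

**Lemma 2.1.** *We have $B(\pm i)=1$ and $B'(\pm i)=\pi$. At all other points of the half plane $\operatorname{Re}z\le0$ we have $|B|<1$, and $B$ tends to zero at infinity there.*

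We apply von Neumann's inequality to the Cayley transform of $A$. It gives $\|g(A/\omega)\|\le\sup|g|$ when $g$ is holomorphic in the left half plane and continuous on its closure, including infinity. In particular $\|\mathcal S\|\le1$. By Lemma 2.1,

$$g(z)=\frac1{1-B(z)}-\frac1{\pi(i-z)}-\frac1{\pi(-i-z)}$$

is such a function. Hence

$$(I-\mathcal S)^{-1}=\frac\omega\pi\,(R+\bar R)+g(A/\omega),\qquad\|g(A/\omega)\|\le C,\tag{2.3}$$

where $\bar R=(-i\omega-A)^{-1}$ is the complex conjugate of $R$.

### 2.2. An Upper Bound from Low Rank Approximation

**Theorem 2.2.** *Let $0<\gamma\le\omega$ and $\varepsilon\le1/2$. If $\omega\mathcal G$ is within $1/\gamma$, in norm, of an operator of rank at most $r$, then*

$$N(\omega)\lesssim\frac\omega\gamma\Big(r\log\big(2+\omega^2\|\mathcal G\|\big)+\log\frac1\varepsilon\Big).$$

*Proof.* We first transfer the hypothesis to $R$. Let $\mathcal P(v,w)=(0,w)$, and suppose that $(i\omega-A+\omega\mathcal P)V=X$. The real part of the inner product with $V$, and the imaginary part of the inner product with $(v,-w)$, give

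$$\omega\|w\|^2\le\|X\|\|V\|,\qquad\omega\big(\|c\nabla v\|^2-\|w\|^2\big)\le\|X\|\|V\|.$$

Thus $R_1=(i\omega-A+\omega\mathcal P)^{-1}$ exists and $\|R_1\|\le3/\omega$. Two applications of the resolvent identity yield

$$R=R_1+\omega R_1\mathcal PR_1+\omega^2R_1(\mathcal PR\mathcal P)R_1,$$

and $\mathcal PR\mathcal P$ acts on the second component as $-i\omega\mathcal G$. By (2.3), $(I-\mathcal S)^{-1}$ is within $C\omega/\gamma$ of an operator of rank at most $2r$. Its norm is at most $C(1+\omega^2\|\mathcal G\|)$.

Next we average the iterates. For $n_1\ge2$ put $Q(z)=n_1^{-1}\sum_{j=0}^{n_1-1}z^j$ and

$$\mathcal K=Q(\mathcal S)=n_1^{-1}(I-\mathcal S^{n_1})(I-\mathcal S)^{-1}.$$

Then $\|\mathcal K\|\le1$. For a suitable $n_1\asymp\omega/\gamma$ we have $\mathcal K=\mathcal K_0+\mathcal K_1$ with $\|\mathcal K_0\|\le1/4$ and $\operatorname{rank}\mathcal K_1\le2r$. On the unit circle,

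$$\operatorname{Re}\frac{1-Q(z)}{1-z}=\frac1{2n_1}\Big(n_1-1+\Big|\sum_{j=0}^{n_1-2}z^j\Big|^2\Big)\ge\frac14 .$$

The lower bound extends to the disc, so von Neumann's inequality gives

$$\|(I-\mathcal K)^{-1}\|\le4\|(I-\mathcal S)^{-1}\|\le\kappa:=C(2+\omega^2\|\mathcal G\|).$$

Moreover, $(I-\mathcal K)^{-1}-(I-\mathcal K_0)^{-1}$ has rank at most $2r$. All singular values of $\mathcal K$ after the first $2r$ are therefore at most $1/4$, and those of $(I-\mathcal K)^{-1}$ are at most $4/3$.

Finally, let $n\ge2r$ and $\zeta=b\wedge\mathcal Kb\wedge\dots\wedge\mathcal K^{n-1}b$. The minimum of $\|p(\mathcal K)b\|$ over $\deg p\le n$, $p(1)=1$, is the distance from $b$ to the span of the vectors $(I-\mathcal K)\mathcal K^jb$, $0\le j<n$. It vanishes if $\zeta=0$. Otherwise it is the ratio of volumes

$$\frac{\|b\wedge\mathcal Kb\wedge\dots\wedge\mathcal K^nb\|}{\|\wedge^n(I-\mathcal K)\,\zeta\|}\le\|b\|\,\|\wedge^n\mathcal K\|\,\|\wedge^n(I-\mathcal K)^{-1}\|\le\kappa^{2r}3^{2r-n}\|b\|.$$

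This is at most $\varepsilon\|b\|$ for some $n\lesssim r\log\kappa+\log(1/\varepsilon)$. The polynomial $p\circ Q$ equals one at $z=1$ and has degree at most $nn_1$. ∎

## 3. Iteration Counts for the Waveguide

From now on $c=1$ and $\Omega=(0,\pi)^2$. The walls $x_2=0,\pi$ carry the Dirichlet condition and the end $x_1=\pi$ carries the impedance condition. The end $x_1=0$ carries either one, and $a\in\{1,2\}$ denotes the number of open ends. Up to a change of scale these are the two partly open trapping geometries of [1]. The cut-off frequencies are the positive integers.

We consider $\omega\in[W,2W]$ and put $L=\log W$.

**Theorem 3.1.** *There is an $\varepsilon_0>0$ such that the following holds for $a=1,2$, all sufficiently large $W$, and all tolerances $W^{-10}\le\varepsilon\le\varepsilon_0$.*

*(a) For all $\omega\in[W,2W]$ outside a set of measure $O(W/L)$,*
$$W^{5/3}L^{-11}\lesssim N(\omega)\lesssim W^{5/3}L^2 .$$

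*(b) For all but $O(W/L)$ integers $K\in[W,2W-1]$,*
$$W^{7/4}L^{-18}\lesssim N(K+\xi)\lesssim W^{7/4}L^2\qquad\text{for every }\xi\in[0,W^{-1/2}].$$

*(c) Given $\xi\in[W^{-1/2},W^{-1/3}]$, all but $O(W/L)$ integers $K\in[W,2W-1]$ satisfy*
$$W^{3/2}\xi^{-1/2}L^{-18}\lesssim N(K+\xi)\lesssim W^{3/2}\xi^{-1/2}L^2 .$$

*(d) For every $\omega\in[W,2W]$,*
$$W^{3/2}L^{-8}\lesssim N(\omega)\lesssim W^{11/6}L .$$

Part (c) describes the passage from $7/4$ to $5/3$ above a cut-off. Since GMRES minimizes the residual, the lower bounds hold for every polynomial acceleration of (2.2).

Both directions of the proof use the lattice point count

$$Z(x,\delta,M)=\#\{(k,m):\ k\ge1,\ 1\le m\le M,\ |\rho_{km}-x|\le\delta\},\qquad\rho_{km}=\sqrt{k^2+m^2}.$$

### 3.1. The Upper Bounds

**Lemma 3.2.** *For $\omega\ge2$ the problem (2.1) is uniquely solvable and $\|\omega\mathcal G\|\lesssim\omega^2$. For $0<\gamma\le1$, the operator $\omega\mathcal G$ is within $C/\gamma$ of an operator of rank at most $3Z(\omega,\gamma,2\omega\sqrt\gamma)$.*

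*Proof.* Expansion in $\sin kx_2$ writes $\mathcal G$ as the orthogonal sum of the solution operators $\mathcal G_k$ of $u''+\mu^2u=f$ on $(0,\pi)$, where $\mu^2=\omega^2-k^2$. We claim that

$$\|\omega\mathcal G_k\|\lesssim\max_{m\ge1}\Big(|\omega-\rho_{km}|+\frac{m^2}{\omega^2}\Big)^{-1}.\tag{3.1}$$

Suppose first that $\mu^2\le1/4$. Testing with $\bar u$ gives

$$\|u'\|^2\le\mu^2\|u\|^2+\|f\|\|u\|,\qquad\omega\big(|u(0)|^2+|u(\pi)|^2\big)\le\|f\|\|u\|.$$

Poincaré's inequality for $u$ minus its linear interpolant gives $\|u\|^2\le2\|u'\|^2+2\pi(|u(0)|^2+|u(\pi)|^2)$. Hence $(1-\mu^2)\|u\|\lesssim\|f\|$. Since $1-\mu^2=\rho_{k1}^2-\omega^2\ge3/4$, this is (3.1) with $m=1$.

Suppose next that $\mu>1/2$, and let $m$ be the integer nearest to $\mu$. If $a=2$ we split $u$ into its even and odd parts about the midpoint. Every resulting problem is posed on an interval $(0,l)$ with the impedance condition at $l$. The homogeneous solutions that satisfy the left and right conditions are

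$$\sin(\mu x+\alpha)\qquad\text{and}\qquad\cos\mu(l-x)+\frac{i\omega}\mu\sin\mu(l-x),$$

where $(l,\alpha)$ is $(\pi,0)$, $(\pi/2,0)$ or $(\pi/2,\pi/2)$. Their Wronskian $\mu\cos(\mu l+\alpha)+i\omega\sin(\mu l+\alpha)$ has modulus at least $\max(\mu,\omega|\mu-m|)$. The Green's function is thus bounded by $C\omega/(\mu^2+\omega\mu|\mu-m|)$. Since $m\le2\mu$ and $|\omega-\rho_{km}|\le3\mu|\mu-m|/\omega$, we obtain (3.1). This proves the first statement.

By (3.1), $\|\omega\mathcal G_k\|\lesssim1/\gamma$ unless some $m\le\omega\sqrt\gamma$ has $|\omega-\rho_{km}|\le\gamma$. For such a $k$, let $z_k\ge1$ be the number of all $m'$ with $|\omega-\rho_{km'}|\le\gamma$. These satisfy $m'^2\le m^2+4\omega\gamma\le4\omega^2\gamma$. Require that $u=\mathcal G_kf$ vanish at both ends and be orthogonal to the corresponding functions $\sin m'x$. These are $2+z_k\le3z_k$ bounded linear conditions on $f$. Under them the sine series of $u$ gives $\|f\|\ge\omega\gamma\|u\|$. Summing the codimensions over $k$ finishes the proof. ∎

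Put $Y(x,\gamma)=Z(x,\gamma,4W\sqrt\gamma)$. Theorem 2.2 and Lemma 3.2 give

$$N(\omega)\lesssim\frac{WL}\gamma\big(1+Y(\omega,\gamma)\big),\qquad0<\gamma\le1.\tag{3.2}$$

The next lemma is proved in Appendix B.

**Lemma 3.3.** *(i) For $\gamma\le1$ we have $\int_W^{2W}Y(\omega,\gamma)\,d\omega\lesssim W^2\gamma^{3/2}$.*

*(ii) For $0\le\xi\le W^{-1/3}$ and $W^{-2/3}\le\gamma\le2W^{-1/2}$,*
$$\frac1W\sum_{W\le K\le2W}Y(K+\xi,\gamma)\lesssim W\gamma^{3/2}+\min\big(\sqrt{W\gamma},\ \gamma\sqrt{W/\xi}\big).$$

*(iii) For every $\omega\in[W,2W]$ we have $Y(\omega,W^{-1/3})\lesssim W^{1/2}$.*

The upper bounds in Theorem 3.1 now follow from (3.2). In the first three cases we apply Markov's inequality with the factor $L$.

- For (a), use (i) with $\gamma=W^{-2/3}$.
- For (b), take $\gamma=W^{-1/2}$. Then $Y(K+\xi,\gamma)\le Y(K,2\gamma)$, and the mean of the latter is $O(W^{1/4})$ by (ii).
- For (c), take $\gamma=1/(W\xi)$. The right side in (ii) is then at most $2\gamma\sqrt{W/\xi}$, and $\gamma\sqrt{W/\xi}\ge1$.
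- For (d), use (iii).

**Remark 1.** Lemma 3.2 does not use that $k$ is an integer. In a three-dimensional duct with a fixed Lipschitz cross section, $k^2$ runs over the Dirichlet eigenvalues of the cross section. Weyl's law replaces the bound in (i) by $CW^3\gamma^{3/2}$. The choice $\gamma=W^{-4/3}$ gives $N(\omega)\le CW^{7/3}L^2$ outside a set of measure $O(W/L)$, with constants depending on the duct.

### 3.2. Reduction to a Polynomial Problem

For the lower bounds we use the slowly decaying modes with indices

$$W/4\le k\le4W,\qquad1\le m\le M_0:=W^{3/4}/L.\tag{3.3}$$

**Lemma 3.4.** *For each pair (3.3) there is a $\mu_{km}=m+O(m/W)$ such that $i\lambda_{km}$, with $\lambda_{km}=\sqrt{k^2+\mu_{km}^2}$, is an eigenvalue of $A$. We have $|\lambda_{km}-\rho_{km}|\lesssim m^2/W^2$. Distinct pairs give numbers $\lambda_{km}$ at distance $\gtrsim1/W$.*

*Proof.* The contraction principle in the disc $|\mu-m|\le1$ gives a solution of

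$$\mu=m+\frac a\pi\vartheta,\qquad\vartheta=i\operatorname{arsinh}(\mu/k).$$

With $\lambda=\sqrt{k^2+\mu^2}$ we have $\tan\vartheta=i\mu/\lambda$. It follows that

$$\phi_{km}=\frac2\pi\sin\big(\mu x_1-(a-1)\vartheta\big)\sin kx_2$$

satisfies $\partial_n\phi+i\lambda\phi=0$ on the open ends and vanishes on the other sides. Thus $\Phi_{km}=(\phi_{km}/(i\lambda),\phi_{km})$ is an eigenvector of $A$ with eigenvalue $i\lambda$. Expanding the equation for $\mu$, we find

$$\lambda^2=k^2+m^2+\frac{2ia}\pi\frac{m^2}k+O\Big(\frac{m^2}{W^2}+\frac{m^4}{W^3}\Big).$$

This gives the bound on $\lambda-\rho_{km}$, and the remainder is $o(1)$ by (3.3).

If two pairs have different values of $k^2+m^2$, the real parts of $\lambda^2$ differ by at least $1-o(1)$. If the values agree and $k>k'$, then $m'^2-m^2\ge2k'$, so that $m'^2/k'-m^2/k\ge2$. The imaginary parts then differ by at least $4/\pi-o(1)$. In both cases $|\lambda-\lambda'|\gtrsim1/W$. ∎

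Let $\Lambda$ be the set of these $\lambda_{km}$, and put $\beta(\lambda)=B(i\lambda/\omega)$. The operator $\mathcal S$ is not normal, and the GMRES polynomial depends on the source. The next lemma removes both difficulties.

**Lemma 3.5.** *If $\varepsilon_0$ is small enough, there is a polynomial $p$ of degree at most $N(\omega)$ with $p(1)=1$ and $|p\circ\beta|\le1/e$ on $\Lambda$.*

*Proof.* Write $j=(k,m)$, and let $\varphi_j=\frac2\pi\sin mx_1\sin kx_2$, an orthonormal system. The first sine in $\phi_j$ equals

$$\sum_{n\ge0}\frac{\vartheta_j^n\,\sigma(x_1)^n}{n!}\sin\Big(mx_1+\frac{n\pi}2\Big),\qquad\sigma(x_1)=\frac{ax_1}\pi-a+1.$$

Here $|\sigma|\le1$ and $|\vartheta_j|\lesssim W^{-1/4}$. The corresponding cosine has a similar expansion. The sines and the cosines each form an orthogonal system on $(0,\pi)$. Estimating term by term in $n$, we get for every coefficient vector $z$

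$$\Big\|\sum z_j(\phi_j-\varphi_j)\Big\|\le\tfrac12\|z\|_{\ell^2},\qquad\Big\|\sum z_j\Phi_j\Big\|\lesssim\|z\|_{\ell^2}.\tag{3.4}$$

By Green's formula, $A$ is symmetric for the bilinear form $[V,V']=\int_\Omega(ww'-\nabla v\cdot\nabla v')$. The functionals $\ell_j(V)=[V,\Phi_j]$ therefore satisfy $\ell_j(\mathcal SV)=\beta(\lambda_j)\ell_j(V)$. By (3.4) and duality, $\sum|\ell_j(V)|^2\lesssim\|V\|^2$. From $b=(I-\mathcal S)R(0,-f)$ we obtain

$$\ell_j(b)=-\frac{1-\beta(\lambda_j)}{i(\omega-\lambda_j)}\int_\Omega f\phi_j .$$

The points $\lambda_j/\omega$ lie in a fixed compact subset of the closed first quadrant. By Lemma 2.1 the quotient has modulus $\gtrsim1/\omega$. Duhamel's formula gives $\|b\|\le\frac54T\|f\|$.

Let $\kappa_j\ge0$ be any weights with sum one. By (3.4), the map $z\mapsto\big(\int\phi_j\sum_iz_i\varphi_i\big)_j$ is within $1/2$ of the identity. We can thus choose $f$ with $\ell_j(b)=\sqrt{\kappa_j}$ and $\|f\|\lesssim\omega$, so that $\|b\|\lesssim1$. The GMRES polynomial for this source satisfies

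$$\sum_j\kappa_j|p(\beta(\lambda_j))|^2\lesssim\|p(\mathcal S)b\|^2\lesssim\varepsilon^2 .$$

The left side is convex in $p$ and linear in the weights, which range over a compact simplex. The minimax theorem gives $\inf_p\max_j|p(\beta(\lambda_j))|^2\le C\varepsilon^2$, over $\deg p\le N(\omega)$ and $p(1)=1$. We choose $\varepsilon_0\le1/2$ with $C\varepsilon_0^2<e^{-2}$. ∎

### 3.3. Polynomials Bounded on the Resonances

A polynomial that is bounded at the eigenvalues may be exponentially large between them. We control this growth by a density condition that weakens with the distance from a base point $x_0\in\mathbb R$. Put

$$d(x)=\Delta+L^{-4}\min(|x-x_0|,W/4).$$

We call $\Lambda$ **$(\tau,\Delta)$-dense at $x_0$** if, for every real $x$ with $|x-x_0|\le W/4$, the disc $|z-x|\le d(x)$ contains at least $L^2\tau d(x)$ points of $\Lambda$.

**Lemma 3.6.** *Let $1/W\le\Delta\le1$, $\tau\Delta\ge1$ and $|x_0-\omega|\le1$, and let $\Lambda$ be $(\tau,\Delta)$-dense at $x_0$. Suppose that $P$ is a polynomial of degree at most $\tau W/L$ and that $F=P\circ\beta$ satisfies $|F|\le1$ on $\Lambda$. Then*

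$$\log|F(z)|\le2L^4\tau\big(\Delta+|z-x_0|\big)\qquad\text{for }|z-x_0|\le1 .$$

*Proof.* Let $\Theta(x)=L^4\tau d(x)$ and $E=\sup_{\mathbb R}|F|e^{-\Theta}$. We will show that $E\le1$.

The function $F$ is entire, bounded on $\mathbb R$, and of exponential type at most $T\deg P\le\tau$. Hence $\log|F(z)|$ is at most $\tau|\operatorname{Im}z|$ plus the Poisson integral of $\log|F|$ over $\mathbb R$ [6, Ch. 6]. We also have $|\Theta(x+s)-\Theta(x)|\le\tau\min(|s|,W)$. The Poisson average of $\min(|s|,W)$ at a height $y\le r$ is $O(r\log(2+W/r))$. For real $x$ it follows that

$$|F(z)|\le E\,e^{\Theta(x)+C\tau rL}\qquad\text{if }|z-x|\le r,\quad1/W\le r\le W.\tag{3.5}$$

Suppose that $|x-x_0|\le W/4$, and write $d=d(x)$. Interpolate $F$ at $n=\lceil L^2\tau d\rceil$ points of $\Lambda$ within distance $d$ of $x$. By the separation in Lemma 3.4, the interpolant at $x$ has modulus at most $n(CdW)^{n-1}\le W^{3n}$. The remainder is given by Hermite's formula,

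$$\frac1{2\pi i}\oint_{|z-x|=4d}\frac{F(z)}{z-x}\prod_{j=1}^n\frac{x-\lambda_j}{z-\lambda_j}\,dz,$$

and each factor in the product has modulus at most $1/3$. Using (3.5) and $\tau d\ge1$, we find for large $W$ that

$$|F(x)|e^{-\Theta(x)}\le e^{(6L^3-L^4)\tau d}+3^{-n}e^{4C\tau dL}E\le\tfrac12+\tfrac12E .$$

Suppose instead that $|x-x_0|>W/4$. The interval $|x'-x_0|\le W/8$ contains $[19\omega/20,21\omega/20]$, whose image under $\beta$ is a fixed nondegenerate continuum. By the Bernstein–Walsh inequality [15, Thm. 5.5.7], the maximum of $|P|$ on the unit disc is at most $C^{\deg P}$ times its maximum on that continuum. Since $|\beta(x)|\le1$ and $\Theta(x)\ge\Theta(x')+\tau W/8$,

$$|F(x)|e^{-\Theta(x)}\le C^{\tau W/L}e^{-\tau W/8}E\le\tfrac12E .$$

The two cases give $E\le1$. The lemma follows from (3.5) with $x=x_0$ and $r=\Delta+|z-x_0|$. ∎

The required density is established in Appendix C.

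**Lemma 3.7.** *The set $\Lambda$ is $(\tau,\Delta)$-dense*

*(i) at every $x_0\in[W,2W]$, with $\Delta=1/\tau=W^{-1/2}L^3$;*

*(ii) at all $x_0\in[W,2W]$ outside a set of measure $O(W/L)$, with $\Delta=1/\tau=W^{-2/3}L^6$;*

*(iii) at all but $O(W/L)$ integers $x_0\in[W,2W]$, with $\Delta=W^{-1/2}L^8$ and every $\tau\le W^{3/4}L^{-4}$.*

### 3.4. The Lower Bounds

Take $p$ from Lemma 3.5, and put $\nu=\lceil3L^4\rceil$, $P=(ep)^\nu$ and $F=P\circ\beta$. Then $|F|\le1$ on $\Lambda$ and $F(\omega)=e^\nu$. In each case we choose $\tau$ and show that $\deg P\le\tau W/L$ is impossible. This proves

$$N(\omega)\gtrsim\tau WL^{-5}.\tag{3.6}$$

**Parts (a) and (d).** Take $x_0=\omega$, with the parameters from Lemma 3.7(ii) and (i), respectively. If $\deg P\le\tau W/L$, Lemma 3.6 gives $\nu\le2L^4$, which is false. The bound (3.6) is the one claimed.

**Parts (b) and (c).** Let $\omega=K+\xi$, where $x_0=K$ satisfies Lemma 3.7(iii). Put

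$$q=\big\lceil\max\big(W^{1/4},\sqrt{W\xi}\big)\big\rceil\le2W^{1/3},\qquad\tau=\frac W{qL^{13}} .$$

Then $\tau\Delta\ge1$ and $\Delta\le L^8q^2/W$. Assume that $\deg P\le\tau W/L$. Lemma 3.6 now gives only an exponential bound, but the resonances with $k=K$ are numerous enough to improve it. Define

$$G(t)=F\big(\sqrt{K^2+t^2}\big),\qquad t_0=\sqrt{\omega^2-K^2}\le3q .$$

The function $G$ is even and holomorphic for $|t|\le7q$, and $G(t_0)=e^\nu$. In this disc $|\sqrt{K^2+t^2}-K|\lesssim q^2/W$, so Lemma 3.6 gives $|G|\le e^{Cq/L}$. We also know that $|G|\le1$ at the points $t_{\pm m}=\pm\mu_{Km}$, $1\le m\le5q$. These satisfy $|t_m-m|\le Cq/W\le1/q$.

Let $m_0$ be the integer nearest to $t_0$. Interpolate $G$ at the points $t_m$ with $m\ne0$ and $|m-m_0|\le q$. For $m=m_0+j$, the products over the other nodes satisfy

$$\prod|t_0-t_{m'}|\le\big((q+1)!\big)^2,\qquad\prod|t_m-t_{m'}|\ge\Big(1-\frac2q\Big)^{2q}\frac{(q+j)!\,(q-j)!}{2q}\gtrsim\frac{(q!)^2}q .$$

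Each Lagrange coefficient at $t_0$ is therefore $O(q^3)$, and the interpolant is $O(q^4)$. In Hermite's formula on the circle $|t-t_0|=4q$ there are at least $2q$ factors, each of modulus at most $(q+1)/(3q-1)\le1/2$. Hence

$$e^\nu\le Cq^4+4^{-q}e^{Cq/L}\lesssim W^{4/3},$$

which is false for large $W$. Thus (3.6) gives $N(\omega)\gtrsim W^2q^{-1}L^{-18}$. This is the lower bound in (b) and (c), and Theorem 3.1 is proved. ∎

**Remark 2.** Part (b) includes $\omega=\sqrt{K^2+1}$. There $I-\mathcal S$ has the eigenvalue $1-\beta(\lambda_{K1})=O(W^{-3})$, so its inverse has norm $\gtrsim W^3$. The norm of the inverse and the spectral gap thus both overestimate the GMRES count by a factor of about $W^{5/4}$.

**Remark 3.** A single source can replace the worst one if the tolerance is small enough. Suppose that $|\int f\phi_{km}|\ge\eta\|f\|>0$ for all pairs (3.3). Then $|\ell_j(b)|\gtrsim\eta\|b\|$ for all $j$. The conclusion of Lemma 3.5, and with it all the lower bounds, hold for this $f$ when $\varepsilon\le\eta/C$.

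## 4. Summary and Future Work

For the two partly open trapping geometries of [1] we have found the worst case cost of the continuous, GMRES accelerated WaveHoltz iteration, up to logarithms. The exponent is $5/3$ at typical frequencies and $7/4$ at typical cut-off frequencies, with an explicit transition above the cut-off. The results are asymptotic. They do not predict the value $1.55$ fitted in [1], which comes from a discretized problem with one family of sources at moderate frequencies.

We have not determined the largest and smallest exponents over all frequencies. The largest lies between $7/4$ and $11/6$. By (3.2) it would equal $7/4$ if $Y(\omega,W^{-1/2})\le W^{1/4+o(1)}$ held for every $\omega$. The smallest lies between $3/2$ and $5/3$. It also remains to decide whether the exponent $7/3$ in Remark 1 is attained, and to carry the lower bounds over to discretizations.

## Appendix A. Proof of Lemma 2.1

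Direct integration gives $B(\pm i)$ and $B'(\pm i)$, and the closed form shows the decay at infinity. For real $r$, the product formula for the sine gives

$$|B(ir)|=\frac{(1+3r^2)|\sin\pi r|}{2\pi|r||1-r^2|}=\frac{1+3r^2}2\prod_{k\ge2}\Big|1-\frac{r^2}{k^2}\Big| .$$

The logarithm is strictly concave as a function of $r^2\in[0,4)$. Its derivative at $r^2=1$ is $\frac34-\sum_{k\ge2}(k^2-1)^{-1}=0$. Hence $|B(ir)|<1$ for $|r|<2$, $r\ne\pm1$. For $|r|\ge2$ the first expression is at most $13/(12\pi)$. The maximum principle completes the proof. ∎

## Appendix B. Proof of Lemma 3.3

Write $\mathrm e(t)=e^{2\pi it}$. Here and in Appendix C we use three classical estimates [13, Ch. 1], [9, Thms. 2.1 and 2.2].

- **Erdős–Turán.** For real $g_1,\dots,g_n$, $0<\eta\le1/2$ and $H\ge1$, the number of $j$ with $\operatorname{dist}(g_j,\mathbb Z)\le\eta$ is
$$2\eta n+O\Big(\frac nH+\sum_{1\le h\le H}\frac1h\Big|\sum_j\mathrm e(hg_j)\Big|\Big).$$
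- **Kusmin–Landau.** If $g'$ is monotone and $\eta\le|g'|\le1/2$ on an interval, then the sum of $\mathrm e(g(n))$ over its integers is $O(1/\eta)$.
- **Van der Corput.** If $|g''|\asymp\eta$ on an interval of length $M\ge1$, that sum is $O(M\eta^{1/2}+\eta^{-1/2})$.

(i) Only $O(W^2\sqrt\gamma)$ pairs $(k,m)$ can contribute, each on a set of length at most $2\gamma$.

(ii) Since $\xi+\gamma<1$, a contributing pair has $k=K-j$ with $0\le j<K$, and

$$m^2=(j+\xi)(2K-j+\xi)+O(W\gamma).$$

For $j=0$ and a given $K$, the number of $m$ is at most $1+C\min(\sqrt{W\gamma},\gamma\sqrt{W/\xi})$. The term $1$ is at most $W\gamma^{3/2}$.

For $j\ge1$, the restriction $m\le4W\sqrt\gamma$ forces $j\lesssim W\gamma$. The equation then gives $m\lesssim\sqrt{Wj}$, and each pair $(j,m)$ allows $O(W\gamma/j)$ values of $K$. The total over all $K$ is at most

$$C\sum_{j\le CW\gamma}\sqrt{Wj}\,\frac{W\gamma}j\lesssim W^2\gamma^{3/2}.$$

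(iii) Put $M=4W^{5/6}$, $H=W^{1/3}$ and $g(m)=\sqrt{\omega^2-m^2}$. A contributing pair has $|k-g(m)|\le3/H$, and $|g''|\asymp1/W$ on $[0,M]$. The Erdős–Turán and van der Corput estimates bound the count by

$$C\frac MH+C\sum_{h\le H}\frac1h\Big(M\sqrt{h/W}+\sqrt{W/h}\Big)\lesssim W^{1/2}.\qquad∎$$

## Appendix C. Proof of Lemma 3.7

Regard $d$ as a function of $s=x-x_0$. It is $L^{-4}$-Lipschitz, and $\int_{|s|\le W/4}ds/d(s)\lesssim L^5$. We can therefore choose $O(L^5)$ offsets $s'$, independent of $x_0$, such that every $s\in[-W/4,W/4]$ is within $d(s')/10$ of one of them. The disc of radius $d(s)$ about $x_0+s$ then contains the disc of radius $d(s')/2$ about $x_0+s'$, and $d(s)\le2d(s')$.

In the three cases, take $(M,D)$ equal to

$$(CW^{1/2},\,W^{1/2}),\qquad(W^{2/3},\,W^{2/3}),\qquad(M_0,\,W^{3/4}L^{-3/2}).$$

Each time $M^2/W^2=o(\Delta)$ and $L^2\tau=o(D)$. By Lemma 3.4 it is enough to prove, for each offset, that

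$$Z(x,\delta,M)\gtrsim D\delta,\qquad x=x_0+s',\quad\delta=d(s')/4.\tag{C.1}$$

In (ii) and (iii) we may discard, for each offset, a set of $x_0$ of measure or cardinality $O(W/L^6)$.

**Case (i).** Let $J\le W^{1/2}$ be a positive integer and $\theta=\sqrt{J/W}$. For $y\in[W/2,3W]$ there are $J$ integers $k$ with $J<y-k\le2J$. For each of them, $m=\lceil\sqrt{y^2-k^2}\rceil$ satisfies $m\lesssim W\theta$ and $0\le\rho_{km}-y\lesssim\theta$. Cutting $[x-\delta,x+\delta]$ into intervals of length $C\theta$ gives

$$Z(x,\delta,CW\theta)\gtrsim J\delta/\theta=W\theta\delta\qquad\text{if }\delta\ge C\theta.\tag{C.2}$$

The choice $J=1$ proves (C.1).

**Case (ii).** We use Selberg's minorant $\psi(t)=\sin^2(\pi t)/(\pi^2t^2(1-t^2))$ of the indicator function of $[-1,1]$. Its Fourier transform is bounded and supported in $[-1,1]$, with $\hat\psi(0)=1$. Let $g_m(x)=\sqrt{x^2-m^2}$ for $M/2<m\le M$. Since $|\rho_{km}-x|\le|k-g_m(x)|$, Poisson summation gives

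$$Z(x,\delta,M)\ge\sum_m\sum_{k\in\mathbb Z}\psi\Big(\frac{g_m(x)-k}\delta\Big)=\delta\sum_{|h|<1/\delta}\hat\psi(h\delta)\sum_m\mathrm e\big(hg_m(x)\big).$$

The term $h=0$ is $\asymp\delta M$. Call the sum of the other terms $X(x)$. Fix a smooth $\chi\ge0$ that equals one on $[1/2,3]$ and is supported in $[1/4,4]$. Expanding $\int\chi(y)|X(Wy)|^2dy$ leads to the integrals

$$\int\chi(y)\,\mathrm e\Big(Wh\sqrt{y^2-v}-Wh'\sqrt{y^2-v'}\Big)dy,\qquad v=\frac{m^2}{W^2},\quad v'=\frac{m'^2}{W^2}.$$

Here $|h|v$ and $|h'|v'$ are $O(L^{-6})$. If $h\ne h'$, the phase is $W((h-h')y+O(L^{-6}))$, and the same bound holds for each derivative of the error. Repeated integration by parts shows that the integral is $O(W^{-10})$.

If $h=h'$ and $m\ne m'$, the phase is $Wh(v'-v)/(\sqrt{y^2-v}+\sqrt{y^2-v'})$. One integration by parts gives the bound $CW^{1/3}/(|h||m-m'|)$. Adding the diagonal terms, we get

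$$\int\chi(y)|X(Wy)|^2dy\lesssim\delta M+\delta^2MW^{1/3}L^2\lesssim(\delta M)^2L^{-6}.$$

By Chebyshev's inequality, (C.1) fails only on a set of measure $O(W/L^6)$.

**Case (iii).** Take $J=\lfloor W^{1/2}L^{-3}\rfloor$, so that $W\theta\asymp D=o(M_0)$. By (C.2) we may assume that $\delta<C\theta$. Write $x=K+\sigma$, where $\sigma\in[0,1)$ is fixed by the offset and $K\in[W/2,3W]$ is an integer. Put

$$g_j(K)=\sqrt{(j+\sigma)(2K-j+\sigma)}\asymp W\theta,\qquad S_h(K)=\sum_{J<j\le2J}\mathrm e\big(hg_j(K)\big).$$

If $g_j(K)$ is within $c_0\delta/\theta$ of an integer $m$, with $c_0$ a small constant, then $|\rho_{K-j,m}-x|\le\delta$. The Erdős–Turán inequality with $H=\sqrt J$ gives

$$Z(x,\delta,M_0)\ge2c_0W\theta\delta-C\Big(\sqrt J+\sum_{h\le\sqrt J}\frac{|S_h(K)|}h\Big).\tag{C.3}$$

We have $\partial_Kg_j=\sqrt{(j+\sigma)/(2K-j+\sigma)}$. The derivative of this expression in $j$ is $\asymp\theta/J$ and decreases with $K$. For $j\ne j'$, the function $h(g_j-g_{j'})$ therefore has a monotone derivative of size $\asymp h\theta|j-j'|/J\le L^{-3}$. The Kusmin–Landau estimate yields

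$$\sum_K|S_h(K)|^2\lesssim WJ+\sum_{j\ne j'}\frac J{\theta|j-j'|}\lesssim WJ+\frac{J^2L}\theta\lesssim WJ .$$

The mean over $K$ of the error in (C.3) is thus $O(\sqrt J\,L)=O(W^{1/4})$. The main term is $\asymp D\delta\gtrsim W^{1/4}L^{13/2}$. By Markov's inequality, (C.1) fails for only $O(W/L^6)$ integers. ∎

## References

[1] D. Appelö, F. Garcia and O. Runborg, *WaveHoltz: Iterative solution of the Helmholtz equation via the wave equation*, SIAM J. Sci. Comput., 42 (2020); arXiv:1910.10148.

[2] D. Appelö, W. D. Henshaw and Z. Peng, *Numerical study of eigenvector deflation to accelerate the WaveHoltz method*, arXiv:2606.31842.

[3] R. P. Bambah and S. Chowla, *On numbers which can be expressed as a sum of two squares*, Proc. Nat. Inst. Sci. India, 13 (1947).

[4] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001).

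[5] P. M. Bleher and J. L. Lebowitz, *Variance of number of lattice points in random narrow elliptic strip*, Ann. Inst. H. Poincaré Probab. Statist., 31 (1995).

[6] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[7] R. J. Duffin and J. J. Eachus, *Some notes on an expansion theorem of Paley and Wiener*, Bull. Amer. Math. Soc., 48 (1942).

[8] F. Garcia, D. Appelö and O. Runborg, *Extensions and analysis of an iterative solution of the Helmholtz equation via the wave equation*, arXiv:2205.12349.

[9] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[10] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994).

[11] D. Lafontaine, E. A. Spence and J. Wunsch, *For most frequencies, strong trapping has a weak effect in frequency-domain scattering*, Comm. Pure Appl. Math., 74 (2021); arXiv:1903.12172.

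[12] P. Marchand, J. Galkowski, A. Spence and E. A. Spence, *Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?*, arXiv:2102.05367.

[13] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[14] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[16] A. Rotem, O. Runborg and D. Appelö, *Convergence of the semi-discrete WaveHoltz iteration*, arXiv:2407.06929.

[17] O. Runborg and E. Backman, *Convergence of the Waveholtz iteration on $\mathbb R^d$*, arXiv:2510.15606.

[18] C. C. Stolk, *A time-domain preconditioner for the Helmholtz equation*, arXiv:2006.16861.

[19] R. P. T. Wang, *Sharp polynomial decay for waves damped from the boundary in cylindrical waveguides*, arXiv:2105.06566.
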